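# Constraint Margins for Robust Multi-step Model Predictive Control without Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Control (MPC) can cope with inconsistent multi-step predictors by storing earlier predictions. We ask how much constraint margin is needed if the controller stores nothing. The setting has horizon $N$, $q$ linear constraints, prediction errors of at most $\varepsilon$ in each constraint, and a terminal set that has the same margin and satisfies a strengthened invariance condition. With memory, a margin $\varepsilon$ suffices. Without memory, the worst-case margin for nonlinear predictors is exactly $2(N-1)\varepsilon$. If the inputs enter the predictors through constant matrices, a static MPC law with exponential penalties enforces the constraints at all times with margin $O(\varepsilon\sqrt{N\log(qN)}+\varepsilon\log(qN))$, although the errors are adversarial. For this class, and $q\ge\max\{4,N\}$, the optimal margin over all measurable memoryless laws has order $\varepsilon\sqrt{N\min\{N,\log q\}}$. The lower bounds use systems whose state dimension grows with $N$.

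## 1 Introduction

In its classical form MPC is a static state feedback, because the receding horizon optimal control problem (RHOCP) depends only on the current state. Such a law can be tabulated offline or restarted from a single measurement. Multi-step predictors make this property difficult to retain. Their error bounds need not grow along the horizon (Köhler et al. 2022), but successive forecasts of the same future state may disagree, so a plan certified at one step can fail the test at the next.

The usual remedy is memory. For linear predictors, Terzi et al. (2022) and Saccani et al. (2023) commit to a block of inputs, as does the data-driven scheme of Berberich et al. (2020). For nonlinear plants, de Jong et al. (2024) initialise a Koopman predictor using the previous prediction, and Maddalena et al. (2021) intersect current and past prediction sets. The closest work is that of Steffen & Cannon (2026). They obtain recursive feasibility with an update at every step by substituting predictors anchored at past states.

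This raises the question of what the stored information is worth. The standard alternative is to tighten the constraints until the shifted plan is always feasible (Chisci et al. 2001; see Calafiore 2026 for tubes calibrated from data). Tightening adds up all possible revisions of a forecast, so its margin grows linearly with $N$ even if the prediction errors do not grow at all. We know of no earlier result on whether another memoryless law can do better.

We answer this question for linear constraints, a uniform error bound, and the terminal condition of Assumption 2.

* For general nonlinear predictors, no memoryless law improves on tightening in the worst case. Linear growth persists for predictors that are affine in the inputs with state-dependent coefficients (Theorem 6).
* If the input matrices are constant, a convex memoryless MPC needs a margin of order $\sqrt N$ up to logarithms (Theorem 11). The plant and the predicted free response may be nonlinear, so Koopman predictors are covered.
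* For this class, every measurable memoryless law needs a worst-case margin of order $\varepsilon\sqrt{N\min\{N,\log q\}}$ when $q\ge4$ (Theorem 13). This is the optimal order if also $q\ge N$.

Several ingredients are familiar. The loss of $2\varepsilon$ per greedy decision appears in approximate dynamic programming (Singh & Yee 1994). Certainty equivalence can have a second-order loss (Mania et al. 2019), and Preciado (2026) expresses the regret of a forecast-based plan as a Bregman gap. Exponential potentials are standard in balancing games and online learning (Spencer 1977, Freund & Schapire 1997), and Feller & Ebenbauer (2017) enforce MPC constraints through smooth penalties. The sensitivity of static feedback to measurement errors is studied by Ledyaev & Sontag (1999). Our upper bound uses the substituted predictors of Steffen & Cannon in the proof only: the controller never evaluates them.

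Section 2 states the problem and Section 3 treats nonlinear predictors. Sections 4 and 5 develop the controller for constant input matrices, and Section 6 gives the corresponding lower bound. Section 7 contains an example and Section 8 concludes.

## 2 Problem formulation

After a feedback $u=Kx+v$ has been absorbed into the dynamics, the plant is
$$x_{k+1}=g(x_k,v_k)+d_k,\qquad v_k\in\mathbb V,\quad d_k\in\mathbb D .\tag{1}$$
Here $g$ is continuous on $\mathbb R^{n_x}\times\mathbb V$, $\mathbb D$ is nonempty and compact, and $\mathbb V$ is compact and convex with $0\in\mathbb V$. The state and input constraints are the $q$ inequalities
$$c(x_k,v_k)=Fx_k+Gv_k-b\le0 .\tag{2}$$
Let $\mathbb X=\{x: c(x,v)\le0\text{ for some }v\in\mathbb V\}$. This set need not be bounded.

The designer does not know $g$ or $\mathbb D$. Instead, for a horizon $N\ge2$, the designer has continuous predictors $f_1,\dots,f_N$ and compact error sets $\mathbb W_i\ni0$ such that, for some $\varepsilon>0$,
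$$\|Fw\|_\infty\le\varepsilon\qquad\text{for all }w\in\mathbb W_i,\quad i=1,\dots,N .$$
A *plan* is a sequence $\mathbf v=\{\mathbf v_0,\dots,\mathbf v_{N-1}\}\in\mathbb V^N$. The forecast $f_i(x,\mathbf v)$ depends only on the first $i$ elements of the plan, and $f_0(x,\mathbf v)=x$.

**Assumption 1.** The plant is *consistent* with the predictors. That is, for all $x\in\mathbb X$, $1\le i\le N$, all plans $\mathbf v$ and all disturbances, the state reached from $x$ in $i$ steps lies in $\{f_i(x,\mathbf v)\}\oplus\mathbb W_i$.

Fix a margin $\tau\ge0$.

**Assumption 2.** The terminal set $\mathbb X_T$ is nonempty, compact and convex, $c(x,0)\le-\tau\mathbf 1$ for all $x\in\mathbb X_T$, and
$$f_1(\mathbb X_T,0)\oplus\mathbb W_1\oplus\mathbb W_N\oplus(-\mathbb W_N)\subseteq\mathbb X_T .\tag{3}$$

Compared with the invariance condition of Steffen & Cannon (2026), (3) has the additional term $\mathbb W_N\oplus(-\mathbb W_N)$. It allows for one revision of the terminal forecast. Define
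$$\mathcal T(x)=\{\mathbf v\in\mathbb V^N:\{f_N(x,\mathbf v)\}\oplus\mathbb W_N\subseteq\mathbb X_T\},$$
$$\mathcal F_\tau=\{x:\ \exists\,\mathbf v\in\mathcal T(x)\text{ with }c(f_i(x,\mathbf v),\mathbf v_i)\le-\tau\mathbf 1\text{ for }0\le i<N\}.$$

**Definition 3.** A *memoryless law* is $v_k=\mu_k(x_k)$, where each $\mu_k:\mathbb R^{n_x}\to\mathbb V$ is Borel measurable. It is *safe* if (2) holds at all times, for every $x_0\in\mathcal F_\tau$, every consistent plant and all disturbances. The margin $\tau$ is *sufficient* for a class of problems if each problem in the class that satisfies Assumption 2 has a safe memoryless law.

Any margin larger than a sufficient one is sufficient. Our lower bounds allow the law to depend on time, whereas the laws we construct are time-invariant.

**Remark 4.** With memory, $\tau=\varepsilon$ is enough: one can apply the initial plan and then $v=0$. Predictor substitution retains this guarantee while re-optimising at every step. Any margin beyond $\varepsilon$ is therefore due to the lack of memory.

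The shifted plan is denoted $\tilde{\mathbf v}=\{\mathbf v_1,\dots,\mathbf v_{N-1},0\}$.

**Lemma 5.** *Let Assumptions 1 and 2 hold. Let $x\in\mathbb X$, $\mathbf v\in\mathcal T(x)$ and $y=f_N(x,\mathbf v)$. Suppose that a successor $x^+$ of $x$ under $\mathbf v_0$ lies in $\mathbb X$. Then $y\in\mathbb X_T$, $\tilde{\mathbf v}\in\mathcal T(x^+)$, and*
$$f_N(x^+,\tilde{\mathbf v})=f_1(y+w,0)+w_1-w'\tag{4}$$
*for some $w,w'\in\mathbb W_N$ and $w_1\in\mathbb W_1$.*

**PROOF.** We have $y\in\mathbb X_T$ because $0\in\mathbb W_N$. Continue the plant from $x^+$ with $\tilde{\mathbf v}$ and any disturbances. After $N-1$ steps its state is $y+w\in\mathbb X_T\subseteq\mathbb X$. The next state equals both $f_1(y+w,0)+w_1$ and $f_N(x^+,\tilde{\mathbf v})+w'$. This gives (4), and (3) then gives $\tilde{\mathbf v}\in\mathcal T(x^+)$. ∎

## 3 Constraint tightening with nonlinear predictors

All our lower bounds use plants of the following form. Let $f_i$ be the $i$-fold composition of a model $f_1$ that has a coordinate $s$ obeying $s^+=s/2$. Let $\Xi\ni0$ be a convex set of vectors with zero $s$-coordinate. For a continuous function $\xi:\mathbb R\to\Xi$, put
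$$g(x,v)=f_1(x-\xi(s),v)+\xi(s/2),\qquad\mathbb D=\{0\}.\tag{5}$$
Then $\bar x_k=x_k-\xi(s_k)$ follows the model $f_1$ exactly. The $i$-step prediction error is therefore
$$\xi(s_i)+f_i(x_0-\xi(s_0),\mathbf v)-f_i(x_0,\mathbf v).\tag{6}$$
We always start from $s_0=1$. By piecewise linear interpolation, finitely many of the values $\xi_k=\xi(2^{-k})$ can be chosen freely in $\Xi$, with all later values zero.

**Theorem 6.** *For the class of all problems of Section 2 with given $N$ and $\varepsilon$, a margin $\tau$ is sufficient if and only if $\tau\ge2(N-1)\varepsilon$. Necessity holds already for $q=1$. For predictors that are affine in $\mathbf v$ for each fixed $x$, a sufficient margin must satisfy $\tau\ge(N-2)\varepsilon$.*

**PROOF.** *Sufficiency.* This is the usual tightening argument. Put $\tau_0=0$ and $\tau_i=(2i-1)\varepsilon$ for $i\ge1$. At state $x$, apply the first element of a plan satisfying
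$$\mathbf v\in\mathcal T(x),\qquad c(f_i(x,\mathbf v),\mathbf v_i)\le-\tau_i\mathbf 1,\quad0\le i<N.\tag{7}$$
Taking the lexicographically smallest such plan, and $v=0$ if there is none, gives a Borel law. A plan exists at every $x\in\mathcal F_\tau$.

Suppose that (7) holds at $x$. Stage 0 gives (2). Stage 1 gives $c(x^+,\mathbf v_1)\le0$, so $\tilde{\mathbf v}$ satisfies stage 0 at $x^+$, and $\tilde{\mathbf v}\in\mathcal T(x^+)$ by Lemma 5. For $1\le i\le N-2$, the forecasts $f_i(x^+,\tilde{\mathbf v})$ and $f_{i+1}(x,\mathbf v)$ predict the same state, so they differ in each constraint by at most $2\varepsilon=\tau_{i+1}-\tau_i$. Finally, $f_{N-1}(x^+,\tilde{\mathbf v})$ predicts a state in $\mathbb X_T$, so it has margin at least $\tau-\varepsilon\ge\tau_{N-1}$. Hence $\tilde{\mathbf v}$ satisfies (7) at $x^+$.

*Necessity.* Let $x=(z,p_0,\dots,p_{N-1},s)$ with $z\in\mathbb R$ and $p_l\in\mathbb R^2$. Let $\mathbb V=[-\pi,\pi]$ and $\omega(v)=(\cos v,\sin v)$. The model $f_1$ is
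$$z^+=\chi(s)\big[z+\varepsilon(1+p_0^\top\omega(v))\big],\qquad p_l^+=p_{l+1},\qquad s^+=s/2,$$
with $p_N=0$. The function $\chi:\mathbb R\to[0,1]$ is continuous, equals 1 for $s\ge2^{1-N}$, and vanishes for $s\le2^{-N}$. The only constraint is $z\le3\varepsilon+\tau$. With unlisted coordinates equal to zero, set
$$\Xi=\{\|p_0\|_2\le1\},\qquad\mathbb W_i=\{|z|\le\varepsilon,\ \|p_0\|_2\le1\},$$
$$\mathbb X_T=\{|z|\le3\varepsilon,\ \|p_0\|_2\le3,\ 0\le s\le2^{-N}\}.$$
On $\mathbb X_T$ the model sends $z$ and all $p_l$ to zero, so Assumption 2 holds. A change of norm at most 1 in the initial $p_0$ affects only the $z$-coordinate of $f_i$, and by at most $\varepsilon$. By (6), every plant (5) is consistent.

Given a memoryless law, define, in the order $k=N-1,\dots,0$,
$$x_k=\big((2k+1)\varepsilon,\ 0,a_{k+1},\dots,a_{N-1},0,\dots,0,\ 2^{-k}\big),\qquad a_k=\omega(\mu_k(x_k)).$$
This is well defined because $x_k$ involves only $a_{k+1},\dots,a_{N-1}$. Let $\xi_k$ have $p_0=-a_k$. Then $\bar x_k$ has $p_0=a_k$, so the input $\mu_k(x_k)$ increases $z$ by $2\varepsilon$. Thus $x_0,\dots,x_{N-1}$ is a closed-loop trajectory of (5), and $z_N=(2N+1)\varepsilon$.

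From $x_0$, a plan with $\omega(\mathbf v_i)=-a_i$ predicts $z=2\varepsilon$ at stages $1,\dots,N$, with terminal forecast $(2\varepsilon,0,\dots,0,2^{-N})$. Hence $x_0\in\mathcal F_\tau$. Safety requires $(2N+1)\varepsilon\le3\varepsilon+\tau$, which is the claimed bound.

For the last statement, let $\mathbb V$ be the unit disc and $\omega(v)=v$. The predictors are then affine in $\mathbf v$. Replace $(2k+1)\varepsilon$ by $(k+1)\varepsilon$ in $x_k$, and take $a_k$ to be a unit vector orthogonal to $\mu_k(x_k)$. The same argument gives $(N+1)\varepsilon\le3\varepsilon+\tau$. ∎

Convexity of the RHOCP alone therefore does not prevent linear growth of the margin.

## 4 Predictors with constant input matrices

**Assumption 7.** $f_i(x,\mathbf v)=\phi_i(x)+B_i\mathbf v_{0:i-1}$, where each $\phi_i$ is continuous and each $B_i$ is a constant matrix.

No relation between different $\phi_i$, or between different $B_i$, is assumed. Assumptions 1, 2 and 7 hold throughout Sections 4 and 5.

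### 4.1 A common impulse response

Write $B_N=[\Gamma_N\ \cdots\ \Gamma_1]$ and define
$$\hat B_i=[\Gamma_i\ \cdots\ \Gamma_1],\qquad\hat f_i(x,\mathbf v)=\phi_i(x)+\hat B_i\mathbf v_{0:i-1},\qquad\hat f_0=f_0 .$$
Note that $\hat f_N=f_N$. The errors of these predictors lie in
$$\hat{\mathbb W}=\bigcup_{i=1}^N\big(\mathbb W_i\oplus(B_i-\hat B_i)\mathbb V^i\big).$$
Every $w\in\hat{\mathbb W}$ satisfies $\|Fw\|_\infty\le\hat\varepsilon$, where
$$\hat\varepsilon=\varepsilon+\max_{i,\mathbf v}\|F(B_i-\hat B_i)\mathbf v_{0:i-1}\|_\infty .$$
If the predictors already share an impulse response, then $\hat\varepsilon=\varepsilon$.

**Lemma 8.** *$\hat\varepsilon\le5\varepsilon$.*

**PROOF.** Start at $x'\in\mathbb X_T$ and apply $v=0$ for $N-i$ steps. By (3) this reaches some $x\in\mathbb X_T$. Under any further $i$ inputs, the resulting state is predicted both by $f_N$ from $x'$ and by $f_i$ from $x$. Hence
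$$\big\|F\big(\phi_N(x')-\phi_i(x)+(\hat B_i-B_i)\mathbf v_{0:i-1}\big)\big\|_\infty\le2\varepsilon$$
for all $\mathbf v$. Comparing with $\mathbf v=0$ gives $\|F(\hat B_i-B_i)\mathbf v_{0:i-1}\|_\infty\le4\varepsilon$. ∎

### 4.2 Reference forecasts

Consider a trajectory with applied inputs $v_0,\dots,v_{k-1}$. For $0\le i\le N$, the *reference forecast* of the state at time $k+i$ is the one anchored at the earliest possible state:
$$y_{i|k}(\mathbf v)=\hat f_{k+i-t}\big(x_t,\{v_t,\dots,v_{k-1},\mathbf v_0,\dots,\mathbf v_{i-1}\}\big),\qquad t=\max\{0,k+i-N\}.$$
This is a substituted predictor in the sense of Steffen & Cannon (2026).

**Lemma 9.** *Suppose $x_0,\dots,x_k\in\mathbb X$.*

*(a) The difference $e_{i|k}=\hat f_i(x_k,\mathbf v)-y_{i|k}(\mathbf v)$ is independent of $\mathbf v$ and lies in $\hat{\mathbb W}\oplus(-\hat{\mathbb W})$. It is zero if $i=N$ or $k=0$.*

*(b) If $v_k=\mathbf v_0$, then $y_{i|k+1}(\tilde{\mathbf v})=y_{i+1|k}(\mathbf v)$ for $0\le i<N$.*

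**PROOF.** (a) Both forecasts depend on $\mathbf v$ through the same term $\hat B_i\mathbf v_{0:i-1}$. Both predict, with error in $\hat{\mathbb W}$, the state obtained by continuing the trajectory with $\mathbf v$. If $i=N$ or $k=0$, then $t=k$ and they coincide.

(b) The two sides have the same anchor state and the same input sequence. ∎

### 4.3 Optimising with a translated forecast

By Lemma 9, the controller sees the reference forecasts translated by an unknown vector that does not depend on the plan. The following elementary inequality bounds the resulting loss.

**Lemma 10.** *Let $H$ be convex and differentiable, and let $z^*$ minimise $H(z+e)$ over a convex set $\mathcal Z$. Then*
$$H(z^*+e)-\nabla H(z^*+e)^\top e\le H(z)\qquad\text{for all }z\in\mathcal Z .$$

**PROOF.** Convexity gives $H(z)\ge H(z^*+e)+\nabla H(z^*+e)^\top(z-z^*-e)$. Optimality gives $\nabla H(z^*+e)^\top(z-z^*)\ge0$. ∎

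For smooth $H$, the left side differs from $H(z^*)$ only at second order in $e$. This is the source of the square root in the margin.

## 5 Memoryless multi-step MPC with exponential penalties

Let $\ell(x,v)=\|x\|_Q^2+\|Kx+v\|_R^2$ and $\ell_T(x)=\|x\|_P^2$, with $Q,R,P\succ0$. For a sequence $y=\{y_0,\dots,y_N\}$, put
$$J(y,\mathbf v)=\sum_{i=0}^{N-1}\ell(y_i,\mathbf v_i)+\ell_T(y_N).$$
By compactness there is a $\sigma\ge0$ such that
$$\ell_T\big(f_1(x+w,0)+w_1-w'\big)-\ell_T(x)\le-\ell(x,0)+\sigma^2\tag{8}$$
whenever $\{x\}\oplus\mathbb W_N\subseteq\mathbb X_T$, $w,w'\in\mathbb W_N$ and $w_1\in\mathbb W_1$. Set
$$\rho=\max_{w\in\hat{\mathbb W}}\|w\|_{Q+K^\top RK},\qquad\bar\sigma^2=\sigma^2+4N\rho^2 .$$

Choose a cost weight $\lambda\ge0$. If $\lambda>0$, we require $\mathbb X$ to be bounded, and we let $\bar J$ bound $J(y,\mathbf v)$ over all plans and all $y_i\in\bigcup_{l=0}^N\hat f_l(\mathbb X,\mathbb V^N)$. If $\lambda=0$, all terms multiplied by $\lambda$ are omitted. Define
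$$C=N+\lambda(\bar J+N\bar\sigma^2),\qquad L=1+\log(qC),\qquad\alpha=\frac1{1+\sqrt{N/(2L)}},$$
$$\eta=\frac{\alpha}{2\hat\varepsilon},\qquad\theta=(1-\alpha)\exp\alpha,\qquad\gamma=\Big(1-\frac1N\Big)\theta ,$$
so that $0<\gamma<\theta<1$. The constraint penalty is
$$\Phi(y,\mathbf v)=\sum_{i=0}^{N-1}\gamma^{N-1-i}\psi(y_i,\mathbf v_i),\qquad\psi(x,v)=\frac1q\sum_{j=1}^q\exp\big(\eta\,[c_j(x,v)+\tau-\hat\varepsilon]\big).$$
With $\hat f=\{\hat f_0,\dots,\hat f_N\}$, the RHOCP is the convex program
$$\mathbf v^*_{\cdot|k}\in\operatorname*{argmin}_{\mathbf v\in\mathcal T(x_k)}\ \Phi\big(\hat f(x_k,\mathbf v),\mathbf v\big)+\lambda J\big(\hat f(x_k,\mathbf v),\mathbf v\big).\tag{9}$$

> **Algorithm 1: Memoryless multi-step MPC**
>
> **Input:** $x_k$. **Output:** $v_k$.
> 1. Solve (9).
> 2. Apply $v_k=\mathbf v^*_{0|k}$ and discard the rest of the solution.

The results below hold for any choice of minimiser. A Borel choice exists by the measurable maximum theorem.

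**Theorem 11.** *Let Assumptions 1, 2 and 7 hold, with $\mathbb X$ bounded if $\lambda>0$, and suppose that*
$$\tau\ge2\hat\varepsilon\big(1+L+\sqrt{2NL}\big).\tag{10}$$
*Then, for every $x_0\in\mathcal F_\tau$, problem (9) is feasible and Algorithm 1 satisfies (2) at all times $k\ge0$.*

**PROOF.** Write $y^*_{i|k}=y_{i|k}(\mathbf v^*_{\cdot|k})$. Let $\Phi_k$ and $J_k$ be the values of $\Phi$ and $J$ at $(y^*_{\cdot|k},\mathbf v^*_{\cdot|k})$, and put $E_k=\theta\Phi_k+\lambda J_k$. We show by induction that $x_k\in\mathbb X$, that (9) is feasible at time $k$, and that $E_k\le C$.

*Initial step.* A plan certifying $x_0\in\mathcal F_\tau$ shows that $x_0\in\mathbb X$ and is feasible for (9). It satisfies $c(\hat f_i(x_0,\mathbf v),\mathbf v_i)\le(\hat\varepsilon-\tau)\mathbf 1$, so $\psi\le1$ at each stage. Since $e_{i|0}=0$, optimality gives $E_0\le N+\lambda\bar J\le C$.

*Constraint satisfaction.* Suppose the claim holds up to time $k$. Every term of $E_k$ is nonnegative, and $\theta\gamma^{N-1-i}\ge\theta^N\exp(-1)$. So $E_k\le C$ implies, for all $j$ and all $i<N$,
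$$c_j(y^*_{i|k},\mathbf v^*_{i|k})+\tau-\hat\varepsilon\le\frac{L+N\log(1/\theta)}{\eta}.$$
Now $\log(1/\theta)=\sum_{n\ge2}\alpha^n/n\le\alpha^2/(2(1-\alpha))$. The right side is therefore at most
$$2\hat\varepsilon\Big(\frac L\alpha+\frac{N\alpha}{2(1-\alpha)}\Big)=2\hat\varepsilon\big(L+\sqrt{2NL}\big)\le\tau-2\hat\varepsilon .$$
Hence $c(y^*_{i|k},\mathbf v^*_{i|k})\le-\hat\varepsilon\mathbf 1$. Both $x_k-y^*_{0|k}$ and $x_{k+1}-y^*_{1|k}$ lie in $\hat{\mathbb W}$. Taking $i=0$ gives (2) at time $k$, and taking $i=1$ gives $x_{k+1}\in\mathbb X$.

*The shifted plan.* By Lemma 5, the shift $\tilde{\mathbf v}$ of $\mathbf v^*_{\cdot|k}$ is feasible at time $k+1$, and $y^*_{N|k}\in\mathbb X_T$. The latter gives $\psi(y^*_{N|k},0)\le1$. Write $\tilde y=y_{\cdot|k+1}(\tilde{\mathbf v})$. Lemma 9(b), together with (4) and (8), gives
$$\Phi(\tilde y,\tilde{\mathbf v})\le\gamma\Phi_k+1,\qquad J(\tilde y,\tilde{\mathbf v})\le J_k-\ell(y^*_{0|k},v_k)+\sigma^2 .\tag{11}$$

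*Re-optimisation.* Apply Lemma 10 with
$$H=\Phi+\lambda J,\qquad\mathcal Z=\{(y_{\cdot|k+1}(\mathbf v),\mathbf v):\mathbf v\in\mathcal T(x_{k+1})\},\qquad e=(e_{\cdot|k+1},0).$$
The set $\mathcal Z$ is an affine image of a convex set. By Lemma 9(a), problem (9) at time $k+1$ minimises $H(z+e)$ over $\mathcal Z$. We evaluate the left side of Lemma 10 term by term.

* An exponential term contributes its value at $z^*$ multiplied by $(1-u)\exp u$, where $u=\eta F_je_{i|k+1}\in[-\alpha,\alpha]$ and $F_j$ is row $j$ of $F$. This factor increases for $u<0$ and decreases for $u>0$. Also $(1-\alpha)\exp\alpha\le(1+\alpha)\exp(-\alpha)$. The factor is therefore at least $\theta$.
* A stage cost contributes its value at $z^*$ minus $\|e_{i|k+1}\|^2_{Q+K^\top RK}$. The amount subtracted is at most $4\rho^2$.
* The terminal cost contributes its value at $z^*$, since $e_{N|k+1}=0$.

Hence $E_{k+1}-4\lambda N\rho^2\le H(\tilde y,\tilde{\mathbf v})$. With (11) this becomes
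$$E_{k+1}\le\Big(1-\frac1N\Big)\theta\Phi_k+1+\lambda\big(J_k-\ell(y^*_{0|k},v_k)+\bar\sigma^2\big).\tag{12}$$
Since $\lambda J_k\le\lambda\bar J$, the right side is at most $(1-1/N)E_k+C/N\le C$. ∎

**Theorem 12.** *Under the conditions of Theorem 11 with $\lambda>0$, the closed loop from any $x_0\in\mathcal F_\tau$ satisfies*
$$\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\ell(x_k,v_k)\le\Big(\rho+\sqrt{\sigma^2+4N\rho^2+1/\lambda}\Big)^2 .$$

**PROOF.** By (12), $\lambda\ell(y^*_{0|k},v_k)\le E_k-E_{k+1}+1+\lambda\bar\sigma^2$. Since $0\le E_k\le C$, the asymptotic average of $\ell(y^*_{0|k},v_k)$ is at most $\bar\sigma^2+1/\lambda$. The function $\sqrt\ell$ is a norm, so $\sqrt{\ell(x_k,v_k)}\le\sqrt{\ell(y^*_{0|k},v_k)}+\rho$. Minkowski's inequality completes the proof. ∎

The weight $\lambda$ enters the margin (10) only through the logarithm in $L$.

## 6 A lower bound for linear predictors

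A static law can use the plant as a memory, by encoding its plan in small input perturbations and reading it back from later states. This is the signalling phenomenon of Witsenhausen (1968). A lower bound must cover such laws, and we do so with a volume argument.

We use a *register model* with state $x=(p_0,\dots,p_{N-1},s)$, where $p_l\in\mathbb R^q$ and $p_N=0$:
$$p_l^+=p_{l+1}+\Gamma_{l+1}v,\qquad s^+=s/2,\qquad\text{subject to }\ p_0\le(r+\tau)\mathbf 1 .\tag{13}$$
The predictors are its compositions, and $\Xi=\{p_0=0,\ \|p_l\|_\infty\le\varepsilon\text{ for all }l,\ s=0\}$. Appendix A.1 gives sets $\mathbb W_i$ and $\mathbb X_T$ such that, for all large $r$:

* Assumption 2 holds;
* every plant (5) is consistent;
* $\mathcal T(x)=\mathbb V^N$ whenever $0\le s\le1$.

**Theorem 13.** *Let $q\ge4$ and $h=\min\{\lfloor\log_2q\rfloor-1,\lfloor N/2\rfloor\}$. Consider the problems with $q$ constraints whose predictors are compositions of a single-input linear time-invariant model, of any state dimension. Every sufficient margin for this class satisfies*
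$$\tau\ge\frac{\varepsilon\sqrt{Nh}}{110}.$$

**PROOF.** *The model.* Let $n$ be the largest power of two with $2nh\le N$. Put $m=nh$, so that $m>N/4$. Take a complementary pair $\pi^1,\pi^2\in\{\pm1\}^n$ (Golay 1961). With entries indexed by $0,\dots,n-1$ and extended by zero, this means that
$$\sum_{j=1}^2\sum_l\pi^j_l\pi^j_{l+d}=\begin{cases}2n,&d=0,\\0,&d\ne0.\end{cases}\tag{14}$$
Such a pair is obtained from $\pi^1=\pi^2=(1)$ by repeatedly forming the concatenations $(\pi^1,\pi^2)$ and $(\pi^1,-\pi^2)$.

Index the constraints by $(j,\zeta)\in\{1,2\}\times\{\pm1\}^h$, repeating rows if $q>2^{h+1}$. In (13) take $\mathbb V=[-\varepsilon,\varepsilon]$ and
$$(\Gamma_{1+lh+i})_{(j,\zeta)}=\pi^j_l\zeta_i,\qquad0\le l<n,\quad0\le i<h .$$
Set $\Gamma_l=0$ for $l\notin\{1,\dots,m\}$. Suppose that $(\mu_k)$ is a safe memoryless law.

*A family of plants.* Let $a=(a_0,\dots,a_{m-1})\in[-\varepsilon,\varepsilon]^m$, and put $a_t=0$ for $t\ge m$. Use the plant (5) in which $\xi_k$ has blocks $p_l=\Gamma_la_k$. Choose $x_0$ so that $s_0=1$ and $\bar x_0$ has blocks $p_l=r\mathbf 1-\sum_{t\ge0}\Gamma_{l-t}a_t$.

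Let $v_t$ be the closed-loop inputs. Put $\beta_t=v_t-a_t$ for $t\ge0$, and $\beta_t=0$ for $t<0$. Propagating $\bar x_0$ through (13) and adding $\xi_k$ shows that block $l$ of $x_k$ is
$$r_{k+l}\mathbf 1+\sum_{t<k}\Gamma_{k+l-t}\beta_t-\sum_{t>k}\Gamma_{k+l-t}a_t ,\tag{15}$$
where $r_i=r$ for $i<N$ and $r_i=0$ otherwise. This agrees with the convention $p_N=0$ because $2m\le N$. The term in $a_k$ has been cancelled by $\xi_k$.

From $x_0$, the plan $\{0,a_1,\dots,a_{N-1}\}$ predicts $p_0=r\mathbf 1$ at stages $0,\dots,N-1$. Hence $x_0\in\mathcal F_\tau$ for every $a$.

*The closed loop preserves volume.* By (15), for $k<m$ the input $v_k$ is a fixed Borel function of
$$(\beta_0,\dots,\beta_{k-1},a_{k+1},\dots,a_{m-1}).$$
So the map $a\mapsto(\beta_0,\dots,\beta_{m-1})$ is a composition of $m$ maps of $\mathbb R^m$. The $k$th of these replaces the coordinate $a_k$ by $v_k-a_k$, where $v_k$ depends only on the other coordinates. Each is a Borel involution and, by Fubini's theorem, preserves Lebesgue measure. The image $\mathcal B$ of the cube $[-\varepsilon,\varepsilon]^m$ therefore has volume $(2\varepsilon)^m$, whatever the law.

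*Safety bounds this volume.* Put $\varphi^j_t=\sum_l\pi^j_l\beta_{t-lh}$. By (15), constraint $(j,\zeta)$ at a time $k<N$ reads
$$\sum_{i=0}^{h-1}\zeta_i\varphi^j_{k-1-i}\le\tau .$$
It holds for every $\zeta$, so $\sum_{i<h}|\varphi^j_{k-1-i}|\le\tau$. Summing over $j$ and over $k=h,2h,\dots,(2n-1)h$ gives
$$\sum_{j=1}^2\sum_{t=0}^{2m-h-1}|\varphi^j_t|\le4n\tau .\tag{16}$$
By (14),
$$\beta_t=\frac1{2n}\sum_{j=1}^2\sum_{l=0}^{n-1}\pi^j_l\varphi^j_{t+lh},\qquad0\le t<m .$$
This expresses $(\beta_0,\dots,\beta_{m-1})$ as a fixed linear image of the variables in (16). Its matrix has at most $4m$ columns. Each column has at most $n$ nonzero entries, all of modulus $1/(2n)$. Thus $\mathcal B$ lies in the absolutely convex hull of at most $4m$ fixed vectors of Euclidean norm at most $2\sqrt n\,\tau$.

Every point of this hull lies in the absolutely convex hull of $m$ of the vectors, as a basic solution of the corresponding $\ell_1$-minimisation shows. By Hadamard's inequality, each such hull has volume at most $(4\sqrt n\,\tau)^m/m!$. Using $\binom{4m}m\le(256/27)^m\le10^m$ and $m!\ge(m/\mathrm e)^m$, we obtain
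$$(2\varepsilon)^m\le\big(40\,\mathrm e\sqrt n\,\tau/m\big)^m .$$
Therefore $\tau\ge\varepsilon\sqrt{mh}/(20\,\mathrm e)\ge\varepsilon\sqrt{Nh}/110$. ∎

**Corollary 14.** *Let $\tau^*$ be the infimum of the sufficient margins for problems satisfying Assumption 7, with given $N$, $\varepsilon$ and $q\ge4$ and any state dimension. There are absolute constants $c_1,c_2>0$ such that*
$$c_1\varepsilon\sqrt{N\min\{N,\log q\}}\le\tau^*\le c_2\varepsilon\sqrt{N\min\{N,\log(qN)\}} .$$
*The two bounds have the same order if $q\ge N$.*

**PROOF.** The lower bound is Theorem 13. If $\log(qN)\le N$, the upper bound follows from Theorem 11 with $\lambda=0$ and Lemma 8. Otherwise it follows from Theorem 6. ∎

**Remark 15.** If the controller has an internal mode taking $S$ values, Theorem 13 holds with its bound divided by $S$. Indeed, step $k$ of the volume argument then applies one of $S$ volume-preserving involutions. The outer measure of the reachable set thus falls by a factor of at most $S$ per step, and $\mathcal B$ has outer measure at least $(2\varepsilon/S)^m$.

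## 7 Numerical example

The following closed-form example shows that the choice of objective in (9) matters. Take the register model (13) with $q=2$, $\mathbb V=[0,2\varepsilon]^2$, $\Gamma_N=0$ and
$$\Gamma_{N-1-t}=\begin{bmatrix}\kappa_t+1&\kappa_t-1\\\kappa_t-1&\kappa_t+1\end{bmatrix},\qquad0<\kappa_0<\dots<\kappa_{N-2}<1 .$$

A natural memoryless controller maximises the smallest predicted constraint margin at each step. Appendix A.2 gives a consistent plant and a state in $\mathcal F_\tau$ from which this controller violates (2) whenever $\tau<\kappa_0(2N-3)\varepsilon$. The controller corrects every forecast revision at once, and each correction uses up margin. For the same values of $\tau$, no tightening of the form (7) with $0\le\tau_i\le\tau$ is recursively feasible for every choice of feasible plan.

Here $\hat\varepsilon=\varepsilon$. Table 1 compares this threshold with the margin (10).

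**Table 1.** Margins in units of $\varepsilon$, for $\kappa_0\to1$ and $\lambda=0$.

| $N$ | 10 | 30 | 100 | 1000 |
|---|---|---|---|---|
| Necessary for tightening or margin maximisation | 17 | 57 | 197 | 1997 |
| Sufficient for Algorithm 1 | 27.9 | 47.2 | 85.6 | 281.6 |
| Sufficient with memory | 1 | 1 | 1 | 1 |

The guarantee (10) is weaker than tightening at $N=10$ and stronger at the three longer horizons.

## 8 Conclusions and future directions

Stored predictions save a factor of order $N$ in the worst-case constraint margin for nonlinear multi-step predictors. With constant input matrices the factor is $\sqrt N$ up to logarithms in $q$ and $N$, and one convex program per step attains it.

Three questions remain. For fixed $q$, the bounds of Corollary 14 differ by a factor $\sqrt{\log N}$. The lower bounds use state dimensions that grow with $N$, so smaller margins may suffice in fixed dimension. Finally, Theorem 12 contains a term $4N\rho^2$ that is absent from the average cost bound for predictor substitution, and we have not shown that a memoryless law must incur it.

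## References

Berberich, J., Köhler, J., Müller, M. A. & Allgöwer, F. (2020), 'Robust constraint satisfaction in data-driven MPC', arXiv:2003.06808.

Calafiore, G. C. (2026), 'Collective tube model predictive control with distribution-free joint safety certificates', arXiv:2609.26339.

Chisci, L., Rossiter, J. A. & Zappa, G. (2001), 'Systems with persistent disturbances: predictive control with restricted constraints', *Automatica* **37**(7).

de Jong, T., Breschi, V., Schoukens, M. & Lazar, M. (2024), 'Koopman data-driven predictive control with robust stability and recursive feasibility guarantees', arXiv:2405.01292.

Feller, C. & Ebenbauer, C. (2017), 'Relaxed logarithmic barrier function based model predictive control of linear systems', *IEEE Trans. Autom. Control* **62**(3).

Freund, Y. & Schapire, R. E. (1997), 'A decision-theoretic generalization of on-line learning and an application to boosting', *J. Comput. Syst. Sci.* **55**(1).

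Golay, M. J. E. (1961), 'Complementary series', *IRE Trans. Inf. Theory* **7**(2).

Köhler, J., Wabersich, K. P., Berberich, J. & Zeilinger, M. N. (2022), 'State space models vs. multi-step predictors in predictive control: Are state space models complicating safe data-driven designs?', arXiv:2203.15471.

Ledyaev, Y. S. & Sontag, E. D. (1999), 'A Lyapunov characterization of robust stabilization', *Nonlinear Anal.* **37**.

Maddalena, E. T., Scharnhorst, P., Jiang, Y. & Jones, C. N. (2021), 'KPC: Learning-based model predictive control with deterministic guarantees', *PMLR* **144**, 1015–1026.

Mania, H., Tu, S. & Recht, B. (2019), 'Certainty equivalence is efficient for linear quadratic control', *NeurIPS*.

Preciado, V. M. (2026), 'Decision-relevant forecast calibration for predictive control', arXiv:2611.21203.

Saccani, D., Ferrari-Trecate, G., Zeilinger, M. N. & Köhler, J. (2023), 'Homothetic tube model predictive control with multi-step predictors', *IEEE Control Syst. Lett.* **7**, 3561–3566.

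Singh, S. P. & Yee, R. C. (1994), 'An upper bound on the loss from approximate optimal-value functions', *Mach. Learn.* **16**.

Spencer, J. (1977), 'Balancing games', *J. Combin. Theory Ser. B* **23**.

Steffen, S. & Cannon, M. (2026), 'Robust multi-step model predictive control with guaranteed stability', arXiv:2606.25684.

Terzi, E., Farina, M., Fagiano, L. & Scattolini, R. (2022), 'Robust multi-rate predictive control using multi-step prediction models learned from data', *Automatica* **136**, 109852.

Witsenhausen, H. S. (1968), 'A counterexample in stochastic optimum control', *SIAM J. Control* **6**(1).

## A Details of the register model

### A.1 Error sets and terminal set

For the model (13), let $M=N\max_{l,\,v\in\mathbb V}\|\Gamma_lv\|_\infty$ and $r\ge M+6N\varepsilon$. Define
$$\mathbb W_i=\{\|p_0\|_\infty\le\varepsilon,\ \|p_l\|_\infty\le2\varepsilon\text{ for }l\ge1,\ s=0\},$$
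$$\mathbb X_T=\{\|p_l\|_\infty\le M+6(N-l)\varepsilon\text{ for }0\le l<N,\ 0\le s\le1\}.$$

The error (6) is $\xi(s_i)$ minus a shifted copy of $\xi(s_0)$. The first of these has $p_0=0$, so the error lies in $\mathbb W_i$. Every plant (5) is therefore consistent.

Under $v=0$, block $l$ of the image of a point of $\mathbb X_T$ has norm at most $M+6(N-l-1)\varepsilon$. The three error sets in (3) add at most $6\varepsilon$, so (3) holds. The choice of $r$ gives margin $\tau$ on $\mathbb X_T$.

After $N$ steps the initial register contents have been shifted out, so every block of $f_N(x,\mathbf v)$ has norm at most $M$. Hence $\mathcal T(x)=\mathbb V^N$ whenever $0\le s\le1$.

### A.2 The closed loop of Section 7

Put $m=N-1$. Let $\bar x_0$ have $s=1$, $p_m=(r-\varepsilon)\mathbf 1$ and all other blocks zero. For $k<m$, let $\xi_k$ have $p_{m-k}=(-1)^k\varepsilon(1,-1)^\top$ and all other blocks zero. The zero plan shows that $x_0\in\mathcal F_\tau$. For large $r$, and at each time $k<m$, every plan has its smallest predicted margin at time $m$, and all other stages have margin greater than $\tau$.

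At time $k<m$, write the two entries of block $p_{m-k}$ as $\bar p\pm\delta$. With planned inputs $(v_t',v_t'')$ at times $t=k,\dots,m-1$, the margin-maximising controller minimises
$$\bar p+\sum_{t=k}^{m-1}\kappa_t(v_t'+v_t'')+\Big|\delta+\sum_{t=k}^{m-1}(v_t'-v_t'')\Big| .$$
The $\kappa_t$ are increasing and less than 1. So if $|\delta|\le2\varepsilon$, the only optimal choice cancels $\delta$ at time $k$, and this raises $\bar p$ by $\kappa_k|\delta|$.

The controller sees $\delta=\varepsilon$ at $k=0$, and $\delta=2(-1)^k\varepsilon$ at $k=1,\dots,m-1$. At time $m$ the remaining offset has modulus $\varepsilon$. The larger entry of $p_0$ at that time is
$$r+\kappa_0\varepsilon+2\varepsilon\sum_{t=1}^{m-1}\kappa_t\ \ge\ r+\kappa_0(2N-3)\varepsilon ,$$
which violates the constraint if $\tau<\kappa_0(2N-3)\varepsilon$.

Along this trajectory, the margin-maximising plan satisfies (7) with $0\le\tau_i\le\tau$ whenever any plan does. If (7) were recursively feasible for every choice of feasible plan, the trajectory would satisfy (2), which is a contradiction.
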